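# Robust PCA on Dense Privacy Noise: When Noise-Aware Federated Aggregation Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous differentially private federated learning, the server should weight each model update by the inverse of its unknown noise variance. Robust-HDP reads these variances from the "sparse" component returned by Principal Component Pursuit (PCP). Privacy noise has no zero entries, so the recovery theory of PCP does not say what this component is. We determine it. An update dominated by Gaussian noise is soft-thresholded at a universal multiple of its own noise level, and the multiple is zero at the default PCP parameter. This holds whatever the other clients send, provided their updates are independent of that noise. It proves that Robust-HDP has near-oracle weights in the high-noise regime, with no assumption on rank, incoherence, sparsity or variance ratios. We also derive an exact law for a low-noise client among many noisy ones. There the algorithm is not optimal: as the shared signal grows, the weight of a noiseless client tends to $2/(2+\pi)$, where the oracle gives it $1$. Finally, about $2\ln n$ clients sending one common noisy update capture almost all the weight among $n$ equally noisy clients.

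## 1. Introduction

Clients that run DPSGD (Abadi et al., 2016) with different privacy budgets and batch sizes send updates with very different noise levels. Malekmohammadi, Yu and Cao (2024) proposed Robust-HDP for this setting. The server stacks $n$ updates of dimension $p$ into a matrix $M$ and splits it as $L+S$ by PCP. Client $i$ then gets a weight proportional to $1/\|S_i\|^2$. In their FMNIST experiments, the resulting noise is within one percent of the oracle's.

Their explanation appeals to low-rank plus sparse recovery. Their reliability analysis *assumes* that $S$ recovers the noise up to a factor common to all clients. However, every entry of $M$ is noisy, and the nuclear norm couples columns whose scales differ by orders of magnitude. We therefore ask: *what does PCP return on such a matrix, and when are the resulting weights right?* Our contributions are the following:

- We prove a finite-sample bound for a single column of PCP, relative to that column's own noise level, with the other columns arbitrary. It identifies the common factor and yields an oracle inequality for Robust-HDP on actual DPSGD updates.
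- We show that the exponent $2/3$ of the signal-to-noise ratio in this bound is sharp.
- We compute the limiting variance estimate for a low-noise client. It has a floor governed by the efficiency of Huber's location estimator, so the ratio to the oracle is unbounded.
- We show that repeating an update $k$ times inflates its weight exponentially in $k$.

## 2. Related work

**Low-rank plus sparse recovery.** Candès et al. (2011) prove exact recovery of an incoherent low-rank matrix under sparse errors. Ganesh et al. (2010) allow any fixed fraction of random errors below one. Dense noise is usually handled by changing the program to include a third component (Zhou et al., 2010; Agarwal et al., 2012). Chen et al. (2021) obtain entrywise bounds for such a program by leave-one-out arguments. We also leave a column out, but we do so in the dual of unmodified PCP, where no structure is needed in the other columns.

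**Absolute loss with a nuclear penalty.** The closest results are those of Elsener and van de Geer (2018) and Alquier et al. (2019). They bound the overall error for a bounded low-rank target, with a penalty that dominates the operator norm of the noise scores. The default parameter $\lambda=1/\sqrt p$ is outside this range, since each column of $\lambda\,\mathrm{sign}(\text{noise})$ already has Euclidean norm one. An overall bound also gives no relative accuracy for the least noisy columns, which carry most of the weight.

**Unknown variances.** Other estimators have been designed for heteroscedastic data (Chierichetti et al., 2014; Zhang et al., 2022). In federated learning, Kou et al. (2026) use leave-one-out PCA residuals. These works do not analyze the PCP output.

**Tools.** The function $H$ in our proofs is Huber's (1981) joint criterion for location and scale. We also use the variational form of the nuclear norm (Argyriou et al., 2008) and Pollard's (1991) convexity method.

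## 3. What PCP returns on noisy model updates

For $u\in\mathbb R^p$, let $\mathbb E_pu$ be the average of its entries. We set $\langle u,v\rangle=\mathbb E_p[uv]$ and $\|u\|^2=\mathbb E_pu^2$, and take singular values with respect to this inner product. PCP with $\lambda=c/\sqrt p$ then minimizes
$$J(L)=\|L\|_*+c\sum_{i=1}^n\mathbb E_p|M_i-L_i|.$$
The default of Candès et al. (2011) is $c=1$. Robust-HDP uses $S=M-L$, $\hat\sigma_i^2=\|S_i\|^2$ and $w_i\propto1/\hat\sigma_i^2$.

### 3.1. Two constants

Let $Z\sim\mathcal N(0,1)$ and $\mathrm{soft}_\theta(x)=\mathrm{sign}(x)(|x|-\theta)_+$. For $\kappa>1$, let $\theta_\kappa$ be the unique positive solution of
$$\mathbb E\min(Z^2,\theta^2)=\theta^2/\kappa^2 .$$
Define
$$\rho(\kappa)=\mathbb E(|Z|-\theta_\kappa)_+^2,\qquad \mathrm{eff}(\kappa)=\frac{\Pr(|Z|\le\theta_\kappa)^2}{\mathbb E\min(Z^2,\theta_\kappa^2)} .$$
At $\kappa=1$ we use the limits $\theta_1=0$, $\rho(1)=1$ and $\mathrm{eff}(1)=2/\pi$. The quantity $\mathrm{eff}$ is the Gaussian efficiency of Huber's estimator, and it is always less than $1$.

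### 3.2. An update dominated by noise

We allow $k$ clients to send the same vector. The ordinary case is $k=1$.

**Theorem 3.1.** *Fix $c>0$ and $k\ge1$, and let $\kappa=\max\{1,c\sqrt k\}$. There is a constant $C=C(c,k)$ with the following property. Let $M=[x|\cdots|x|B]$ have $n$ columns, the first $k$ of which equal $x=g+\sigma z$. Here $z\sim\mathcal N(0,I_p)$ is independent of $B$, while $g$ may depend on both. Let $\omega\ge1$, $0\le s\le n^{-3/8}$ and $p\ge Cn(n+\omega)$, and put*
$$\zeta=s^{2/3}+\sqrt n\,s^{4/3}+\sqrt{(n+\omega)/p}.$$
*With probability at least $1-6e^{-\omega}$, if $\|g\|\le s\sigma$, then every PCP solution satisfies*
$$\|S_i-\sigma\,\mathrm{soft}_{\theta_\kappa}(z)\|\le C\zeta\sigma,\qquad\big|\hat\sigma_i^2/\sigma^2-\rho(\kappa)\big|\le C\zeta\qquad(i\le k).$$

**Proposition 3.2.** *Let $c=k=1$ and $n=2$. For every sufficiently small $s>0$, there are $B$ and $g$ as above such that, with probability tending to one as $p\to\infty$, we have $\|g\|\le s\sigma$ and every solution has $\|S_1-\sigma z\|\ge s^{2/3}\sigma/4$.*

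**Discussion.** The size and rank of $B$ do not appear in the bound. The other clients influence a column only through a dual certificate, which has bounded entries and fewer than $n$ columns (Lemma B.1). At the default parameter, an unrepeated update passes into $S$ almost unchanged.

### 3.3. A low-noise client among many noisy clients

Theorem 3.1 does not cover a client whose noise is comparable to its signal, or smaller. We study such a client in a model where the signal has rank exactly one.

Fix distinct $\sigma_1,\dots,\sigma_K>0$, proportions $\alpha_a>0$, and numbers $\tau>0$ and $\tau_0\ge0$. The *crowd* has $m_a=\lceil\alpha_am\rceil$ clients at level $a$, and its total precision is $W=\sum_am_a/\sigma_a^2$.

- The shared signal is $g\sim\mathcal N(0,(\tau/W)I_p)$.
- A crowd client $i$ at level $a$ sends $g+\sigma_az_i$.
- Another $k$ clients all send $x=g+\sqrt{\tau_0/W}\,z_0$.

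The vectors $z_0,z_1,\dots$ are standard Gaussian and independent of each other and of $g$.

**Theorem 3.3.** *Fix $c\ge1$ and $k\ge1$. As $p\to\infty$ and then $m\to\infty$, in probability and uniformly over PCP solutions, all crowd estimates satisfy $\hat\sigma_i^2/\sigma_a^2\to\rho(c)$. The estimate $\hat\sigma_0^2$ for each additional client satisfies*
$$W\hat\sigma_0^2\;\longrightarrow\;\rho(c\sqrt k)\left(\tau_0+\frac1{1/\tau+\mathrm{eff}(c)}\right).$$

**Discussion.** The second term in the parentheses is $W$ times the posterior variance of the signal given the crowd's Huber scores. PCP thus removes the part of the signal that these scores predict. It counts the remainder as the client's own noise.

## 4. Consequences for aggregation

**RQ1: Does Robust-HDP attain the oracle on DPSGD updates?** It does when $p$ is large. Condition on the current global model. Suppose client $i$ takes $E_i$ steps with batch size $b_i$, noise multiplier $\mu_i$, clipping level $A$ and step size $\eta_l$.

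Its accumulated noise is exactly Gaussian, with coordinate standard deviation $\eta_lA\mu_i\sqrt{E_i}/b_i$, and is independent of the other updates. Its accumulated clipped gradient depends on that noise, but has Euclidean norm at most $\eta_lAE_i$. Theorem 3.1 therefore applies to every client with
$$s^2=\max_i\frac{E_ib_i^2}{p\mu_i^2}.$$

**Corollary 4.1.** *Let $V_i$ be the total conditional variance of update $i$. Assume the conditions on $s$ and $p$ in Theorem 3.1, and that $\zeta$ is below a constant depending on $c$. For any model and any client datasets, with probability at least $1-6ne^{-\omega}$,*
$$\sum_iw_i^2V_i\le(1+C\zeta^2)\min_{\sum_iw_i'=1}\ \sum_iw_i'^2V_i .$$

Indeed, the triangle inequality in $L^2$ shows that $V_i$ is $1+O(s)$ times the total Gaussian variance. Hence $w_i/w_i^*=1+O(\zeta)$ for the oracle weights $w_i^*\propto1/V_i$. The ratio of the two objectives is exactly $1+\sum_iw_i^*(w_i/w_i^*-1)^2$, which proves the corollary.

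The weights $w_i\propto1/\|M_i\|^2$ obey the same bound, by $\chi^2$ concentration. In this regime the server can skip the decomposition.

**RQ2: Is Robust-HDP optimal whenever the signal has low rank?** No. Take $k=1$ and $\tau_0=0$ in Theorem 3.3. The oracle gives the noiseless client all the weight and has zero noise. Robust-HDP gives that client the limiting weight
$$\frac{1/\tau+\mathrm{eff}(c)}{1+1/\tau+\mathrm{eff}(c)}\;\xrightarrow{\ \tau\to\infty\ }\;\frac{\mathrm{eff}(c)}{1+\mathrm{eff}(c)}<\frac12 .$$
At the default parameter this is $2/(2+\pi)\approx0.39$. The aggregate keeps a fraction $\pi^2/(2+\pi)^2\approx0.37$ of the noise variance it would have without that client. No fixed larger value of $c$ brings this fraction below $1/4$.

**RQ3: Can clients gain weight without reducing their noise?** Yes. Let $c=1$, let all $n$ updates have the same noise level, and let $k$ of them coincide. As $p\to\infty$ and $s\to0$, Theorem 3.1 gives the copies the total weight
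$$\frac{k}{k+(n-k)\rho(\sqrt k)} .$$
The optimal total is $1/(n-k+1)$. Since $\rho(\sqrt2)\approx0.14$, each of two copies already gets about seven times the weight of another client.

For large $k$, we have $\theta_{\sqrt k}^2=k-o(1)$, and so
$$\rho(\sqrt k)\sim\sqrt{8/\pi}\;k^{-3/2}e^{-k/2}.$$
With $k=\lceil2\ln n\rceil$, the total weight of the copies tends to one as $n\to\infty$. The aggregate is then as noisy as a single update.

## 5. Conclusion

Robust-HDP is near-optimal when privacy noise dominates every update, and neither low rank nor sparsity is needed for this. PCP then acts on each update separately, through a soft threshold that scales with its noise. Interaction between columns matters for low-noise clients and for repeated updates. In both cases we obtained the exact limiting weights, and they can be far from the oracle's.

## Appendix A. Notations

We write $|\cdot|$ for the ordinary Euclidean norm of a coefficient vector. For matrices, $\langle Y,B\rangle=\sum_j\langle Y_j,B_j\rangle$.

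A *certificate* for $B$ is a matrix $Y$ of the same shape, with entries in $[-c,c]$ and Gram matrix $(\langle Y_i,Y_j\rangle)\preceq I$. By convex duality, the optimal PCP value for $B$ is the maximum of $\langle Y,B\rangle$ over certificates.

For $\kappa\ge1$ and $t>0$, define
$$H_t(x)=\frac t2+\min_u\Big\{\frac{u^2}{2t}+\kappa|x-u|\Big\}=\begin{cases}t/2+x^2/(2t),&|x|\le\kappa t,\\ \kappa|x|-(\kappa^2-1)t/2,&|x|>\kappa t,\end{cases}$$
and set $H_0(x)=\kappa|x|$. The minimizer satisfies $x-u=\mathrm{soft}_{\kappa t}(x)$.

As a function of $(t,x)$, $H$ is convex, Lipschitz and homogeneous of degree one. It satisfies $H_t(x)\ge\max\{t/2,|x|\}$. Since $\|l\|=\inf_{t>0}\{t/2+\|l\|^2/(2t)\}$, we also have
$$\min_l\big\{\|l\|+\kappa\,\mathbb E_p|x-l|\big\}=\min_{t\ge0}\mathbb E_pH_t(x).\tag{1}$$
Put $t_\kappa=\theta_\kappa/\kappa$.

We use two standard results.

- **Dudley's inequality** (Vershynin, 2018, Theorem 8.1.6). Suppose a process on a subset of a radius-$r$ ball in $\mathbb R^n$ has increments of sub-Gaussian norm at most $D$ times the Euclidean distance. Then its oscillation is $O(Dr\sqrt{n+\omega})$ with probability at least $1-2e^{-\omega}$.
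- **The convexity lemma** (Pollard, 1991). Random convex functions on an open convex set that converge pointwise in probability to a deterministic function converge uniformly on compact sets, in probability.

## Appendix B. Lemmas

**Lemma B.1 (Leaving a column out).** *Let $L$ solve PCP for $[x|\cdots|x|B]$, with $k$ copies of $x$. Then its first $k$ columns equal a common vector $l$. For any certificate $Y$ for $B$, put $\beta_j=\langle Y_j,l\rangle$ and $t=(\|l\|^2-|\beta|^2)^{1/2}$. Then*
$$t+c\sqrt k\;\mathbb E_p|x-l|\le\frac{J(L)-\langle Y,B\rangle}{\sqrt k}.\tag{2}$$
*Moreover, let $d^2=|\beta|^2-\|Y\beta\|^2\ge0$. For every $\kappa\ge1$,*
$$\mathbb E_pH_t(x-Y\beta)+\frac{d^2+\|S_1-\mathrm{soft}_{\kappa t}(x-Y\beta)\|^2}{2t}\le t+\kappa\,\mathbb E_p|x-l|.\tag{3}$$
*If $t=0$, the numerator vanishes and the fraction is read as zero.*

*Proof.* Let $P$ be the orthogonal projection that averages the first $k$ coordinates. Replacing $L$ by $LP$ does not increase the absolute loss. Since $LPL^\top\preceq LL^\top$, no singular value increases, and some singular value decreases unless $L=LP$. Hence $L=[l|\cdots|l|L']$, and $\|L\|_*=\|[\sqrt k\,l\,|\,L']\|_*$.

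Define $Tu=\sum_j\langle Y_j,u\rangle Y_j$. Then $0\preceq T\preceq I$ and $t^2=\langle l,(I-T)l\rangle$. Let $y=(I-T)l/t$, or $y=0$ if $t=0$. By Cauchy–Schwarz, $\langle y,u\rangle^2\le\langle u,(I-T)u\rangle$ for all $u$. So $[y|Y]$ has operator norm at most one, and
$$\|L\|_*\ge\sqrt k\,t+\langle Y,L'\rangle .$$
The absolute loss on $B$ is at least $\langle Y,B-L'\rangle$. Adding these two bounds gives (2).

For (3), let $u=l-Y\beta$. Then $\|u\|^2+d^2=t^2$, so $t=t/2+(\|u\|^2+d^2)/(2t)$. Now apply, entry by entry, the $1/t$-strong convexity of the minimization that defines $H_t(x-Y\beta)$. ∎

**Lemma B.2 (Curvature).** *There is $b_\kappa>0$ such that, for all $t\ge0$ and $v\in\mathbb R$, with $a=|t-t_\kappa|+|v|$,*
$$\mathbb EH_t(Z-v)-\mathbb EH_{t_\kappa}(Z)\ge b_\kappa\min(a^2,a).$$

*Proof.* By convexity along rays, it suffices to treat small $a$.

Let $\kappa>1$. We have $\partial_tH_t(x)=\frac12(1-\min(x^2/t^2,\kappa^2))$. The gradient of the expectation thus vanishes at $(t_\kappa,0)$, by symmetry and the definition of $\theta_\kappa$. The Hessian there is diagonal, with positive entries $\mathbb E[Z^2;|Z|\le\theta_\kappa]/t_\kappa^3$ and $\Pr(|Z|\le\theta_\kappa)/t_\kappa$.

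For $\kappa=1$, write $H_t(x)=|x|+(t-|x|)_+^2/(2t)$. When $t,|v|\le1$, the first term contributes at least a constant times $v^2$. The second contributes at least a constant times $t^2$. ∎

## Appendix C. Proofs

### C.1. Proof of Theorem 3.1

Rescale so that $\sigma=1$. Condition on $B$ and fix an optimal certificate $Y$ for it. Constants depend only on $c$ and $k$. Put
$$\Delta=\sqrt{(n+\omega)/p},\qquad\delta=s^{2/3}+\Delta .$$

**Step 1: reduction to at most $n$ parameters.** By the triangle inequality for the nuclear norm, the right side of (2) is at most $\min_{l'}\{\|l'\|+c\sqrt k\,\mathbb E_p|x-l'|\}$. If $c\sqrt k\ge1$, then (1) gives
$$t+\kappa\,\mathbb E_p|x-l|\le\mathbb E_pH_{t_\kappa}(x).$$
If $c\sqrt k<1$, take $l'=0$. Then $0\le t\le c\sqrt k\,(\mathbb E_p|x|-\mathbb E_p|x-l|)$, which implies the same inequality with $\kappa=1$.

For $t\ge0$ and $\beta\in\mathbb R^{n-k}$, define
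$$\Psi(t,\beta)=\mathbb E_p\big[H_t(x-Y\beta)-H_{t_\kappa}(x)\big]+\frac{|\beta|^2-\|Y\beta\|^2}{2t}.$$
At $t=0$, the last term is $0$ or $+\infty$ according to whether its numerator vanishes. The function $\Psi$ is convex, and $\Psi(t_\kappa,0)=0$. By (3), the parameters of any PCP solution satisfy
$$\Psi(t,\beta)\le-\frac{\|S_1-\mathrm{soft}_{\kappa t}(x-Y\beta)\|^2}{2t}\le0.\tag{4}$$

**Step 2: removing $g$.** Consider one row, and let $v$ be its entry of $Y\beta$. Put $a=|t-t_\kappa|+|v|$ and $q(x)=H_t(x-v)-H_{t_\kappa}(x)$.

If $\kappa>1$, then $|q'|\le C\min(a,1)$, because $t_\kappa>0$. If $\kappa=1$, then $|q'(x)|\le2\cdot\mathbf 1\{|x|\le a\}$, so
$$|q(z+g)-q(z)|\le2|g|\,\mathbf 1\{|z|\le a+|g|\}.$$
In the latter case, separate $|g|\ge\delta$ from $|g|<\delta$. For every $\kappa$ we obtain
$$q(z+g)\ge\tilde q(z)-C|g|\min(a,1)-2g^2/\delta,\tag{5}$$
where
$$\tilde q(z)=q(z)-2\min\{\delta,(a+2\delta-|z|)_+\}.$$
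Lemma B.2 and the bound $\Pr(|Z|\le a+2\delta)\le\min(a,1)+2\delta$ give
$$\mathbb E\tilde q(Z)\ge b_\kappa\min(a^2,a)-2\delta\min(a,1)-4\delta^2.\tag{6}$$

**Step 3: a uniform lower bound.** Fix $r>0$ and consider the region $|t-t_\kappa|+|\beta|\le r$, $t\ge0$. The function $\tilde q$ is Lipschitz in $(t,v)$, uniformly in $z$, and $\|Y(\beta-\beta')\|\le|\beta-\beta'|$. By Hoeffding's inequality, the centered process $\mathbb E_p\tilde q$ satisfies Dudley's condition with $D=C/\sqrt p$. At $(t_\kappa,0)$ its summands are bounded by $2\delta$. Hence, with probability at least $1-4e^{-\omega}$, its absolute value is at most $C(r+\delta)\Delta$ throughout the region.

Let $Q=\mathbb E_p\min(a^2,a)$, so that $\|\min(a,1)\|\le\sqrt Q$. Average (5) and (6) over rows, and use $s\le\delta$ and $s^2\le\delta^3$. After absorbing the term $C\delta\sqrt Q$, we get
$$\Psi(t,\beta)\ge\frac{b_\kappa}2Q+\frac{d^2}{2t}-C\delta^2-Cr\Delta\tag{7}$$
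throughout the region.

**Step 4: localization.** Suppose $|t-t_\kappa|+|\beta|=r$. Then $a\le(1+c\sqrt n)r$ in every row. Also $t\le t_\kappa+r$ and $\mathbb E_pa^2+d^2\ge r^2/2$. The first two terms of (7) therefore sum to at least a constant times $\min(r^2,r/\sqrt n)$.

Choose $r=C'(\delta+\sqrt n\,\delta^2)$ with $C'$ large. The assumption on $p$ makes $\sqrt n\,\Delta$ as small as needed, so (7) is positive on this boundary. By convexity and (4), every solution lies inside the region.

Here $r=O(\zeta)=O(1)$. Combining (4) and (7) gives
$$\|S_1-\mathrm{soft}_{\kappa t}(x-Y\beta)\|^2\le Cr^2 .$$
Soft thresholding is $1$-Lipschitz in both its argument and its level. Hence $\|S_1-\mathrm{soft}_{\theta_\kappa}(z)\|\le C\zeta$.

Finally, Bernstein's inequality gives $\|\mathrm{soft}_{\theta_\kappa}(z)\|^2=\rho(\kappa)+O(\Delta)$ with probability at least $1-2e^{-\omega}$. This proves the second bound. ∎

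### C.2. Proof of Proposition 3.2

Take $\sigma=1$, $\delta=(s/2)^{2/3}$, $B=4\cdot\mathbf 1$ and $Y=\mathbf 1$. Obtain $x$ from $z$ by replacing each entry in $[-\delta,\delta]$ with $\delta$. With probability tending to one, $\|x-z\|\le2\delta^{3/2}=s$ and $\mathbb E_p\,\mathrm{sign}(x)\ge\delta/2$.

Compare a solution with $[\delta\mathbf 1\,|\,4\cdot\mathbf 1]$, whose nuclear norm is at most $4+\delta^2/8$. Lemma B.1 gives
$$\mathbb E_p|x-\beta|\le\mathbb E_p|x-\delta|+\delta^2/8 .$$
On $[-\delta,\delta]$, the left side is linear in $\beta$ with slope at most $-\delta/2$. This rules out $|\beta|\le\delta/2$. Therefore $\|l\|\ge\delta/2$, and $\|S_1-z\|\ge\delta/2-s\ge s^{2/3}/4$ for small $s$. ∎

### C.3. Proof of Theorem 3.3

The claim about the crowd follows from Theorem 3.1, with $s=O(m^{-1/2})$ and $\omega=\log p$. For the additional clients, we construct an asymptotically optimal certificate for the crowd and apply Lemma B.1. Steps 1 and 2 concern a single random row, with crowd entries $X_i$.

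**Step 1: the crowd's problem.** Let $H^c$ denote $H$ with parameter $c$. For a positive definite $K\times K$ matrix $A$ and $\mathbf t=(t_a)\ge0$, define the convex function
$$F_m(\mathbf t,A)=\frac{\operatorname{tr}A}2+\mathbb E\min_{u\in\mathbb R^K}\Big\{\frac{u^\top A^{-1}u}2+\sum_a\sum_{i\in a}H^c_{t_a}\Big(X_i-\frac{u_a}{\sqrt{m_a}}\Big)\Big\}.$$
When $c=1$, we fix $\mathbf t=0$ throughout. With $u$ the inner minimizer, write $h=A^{-1}u$. Then $\nabla_AF_m=\frac12(I-\mathbb Ehh^\top)$.

Let $\psi_t=\partial_xH_t^c$, and put
$$\eta_a=m_a^{-1/2}\sum_{i\in a}\psi_{t_a}(X_i),\qquad F_m^0(\mathbf t)=\sum_a\sum_{i\in a}\mathbb EH^c_{t_a}(X_i).$$
Since $\psi_t$ is odd and bounded by $c$, each moment of $\eta$ is bounded uniformly in $m$ and $\mathbf t$. By convexity of the loss, the inner minimum lies within $\eta^\top A\eta/2$ of the value at $u=0$, and $|u|\le2\|A\|_{\rm op}|\eta|$.

Thus $F_m-F_m^0$ is bounded for $A$ in a compact set. By Lemma B.2, the minimizers over $\mathbf t$ of both $F_m$ and $F_m^0$ converge to $t_a^*=\sigma_a\theta_c/c$.

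Now let $\mathbf t\to\mathbf t^*$, and put $\phi_a=\sqrt{\mathrm{eff}(c)}/\sigma_a$. For fixed $u_a$,
$$\sum_{i\in a}\Big[H^c_{t_a}\Big(X_i-\frac{u_a}{\sqrt{m_a}}\Big)-H^c_{t_a}(X_i)\Big]+\eta_au_a\;\longrightarrow\;\frac{\phi_au_a^2}2$$
in probability. Indeed, given $g$, the left side is a sum of independent Taylor remainders with total variance $O(m^{-1/2})$. Its mean converges because $\phi_a$ is the second derivative of $v\mapsto\mathbb EH^c_{t_a^*}(\sigma_aZ-v)$ at zero.

Let $\Phi=\mathrm{diag}(\phi_a)$, $G=g\sqrt{W/\tau}$ and $b_a=\lim\sqrt{\tau m_a/W}$. The conditional central limit theorem gives
$$(G,\eta)\Rightarrow(G,\ \xi+\Phi bG),\tag{8}$$
where $\xi$ is standard Gaussian and independent of $G$. By the convexity lemma, $h=(I+\Phi A)^{-1}\eta+o_P(1)$.

Uniform integrability now shows that $\min_{\mathbf t}F_m-\min F_m^0$ converges pointwise in $A$ to
$$\tfrac12\operatorname{tr}A-\tfrac12\operatorname{tr}\big[(A^{-1}+\Phi)^{-1}(I+\Phi bb^\top\Phi)\big].$$
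This convex limit is stationary exactly when $(\Phi^{-1}+A)^2=\Phi^{-2}+bb^\top$, that is, at
$$A_*=(\Phi^{-2}+bb^\top)^{1/2}-\Phi^{-1}\succeq0 .$$

We check that $A_*$ is nonsingular. It satisfies $\Phi^{-1}A_*+A_*\Phi^{-1}+A_*^2=bb^\top$. If $A_*v=0$, this gives first $b^\top v=0$ and then $A_*\Phi^{-1}v=0$. So the kernel is $\Phi$-invariant and orthogonal to $b$. The $\phi_a$ are distinct and every $b_a$ is positive, so the kernel is trivial.

Consequently, for large $m$, $F_m$ has a minimizer $(\mathbf t,A)$, and these minimizers converge to $(\mathbf t^*,A_*)$. We use this minimizer from now on. It satisfies $\mathbb Ehh^\top=I$ exactly.

**Step 2: the certificate.** Optimality of $u$ supplies subgradients $Y_i\in\partial_xH^c_{t_a}(X_i-u_a/\sqrt{m_a})$ with
$$\sum_{i\in a}Y_i=\sqrt{m_a}\,h_a .$$
They are almost surely unique and lie in $[-c,c]$. If $c>1$, stationarity in $t_a$ gives $\mathbb EY_i^2=1$. If $c=1$, at most one $Y_i$ per level differs from $\pm1$, so $1-1/m_a\le\mathbb EY_i^2\le1$.

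Condition on $g$, $z_0$ and the unordered entries at each level. The ranks within the levels are then independent uniform permutations. Suppose $\beta$ sums to zero at each level. Then $Y\cdot\beta$ has conditional mean zero and conditional variance
$$\sum_a\frac{|\beta^{(a)}|^2}{m_a-1}\Big(\sum_{i\in a}Y_i^2-h_a^2\Big).\tag{9}$$
Together with $\mathbb Ehh^\top=I$, this gives $\frac12I\preceq\mathbb EYY^\top\preceq I$ for large $m$.

We also have, for every $\beta$,
$$\mathbb E(Y\cdot\beta)^4\le C|\beta|^4.\tag{10}$$
For $\beta$ constant on levels, this follows from the moments of $h$. For zero-sum $\beta$ on one level, expand the fourth power and use exchangeability. Each mixed moment of $Y$ is bounded by $c^4$. Its coefficient is a fixed polynomial in the power sums of $\beta$, which is $O(|\beta|^4)$ because the first power sum is zero. Minkowski's inequality combines these cases.

Finally, set $L_i^\circ=u_a/\sqrt{m_a}+t_aY_i$. Then $Y_i(X_i-L_i^\circ)=c|X_i-L_i^\circ|$, and hence
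$$\mathbb E[Y\cdot X]=\operatorname{tr}A+\sum_am_at_a+c\sum_i\mathbb E|X_i-L_i^\circ|.\tag{11}$$

**Step 3: adding the $k$ clients.** From here on, $H$ has parameter $\kappa=c\sqrt k$. Define
$$\gamma=\mathbb E[hg],\qquad e=x-\gamma\cdot h,\qquad\nu^2=\mathbb Ee^2 .$$
By (8), $(e/\nu,h)$ converges to independent standard Gaussians. Since $|\Phi b|^2=\tau\,\mathrm{eff}(c)$, Gaussian regression gives
$$W\nu^2\to\tau_0+\frac{\tau}{1+\tau\,\mathrm{eff}(c)}.\tag{12}$$

Fix $m$, apply the construction to every row, and let $p\to\infty$. After division by a factor tending to one, the resulting matrix $Y$ is a certificate for the crowd.

As a competitor to the PCP solution, use $L^\circ$ for the crowd and $\gamma\cdot h+l'$ for each additional client. Here $l'$ attains (1) for the vector $e$. By the triangle inequality, the competitor has nuclear norm at most
$$\operatorname{tr}(A^2+k\gamma\gamma^\top)^{1/2}+\sum_am_at_a+\sqrt k\,\|l'\|+o_P(1).$$
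By concavity, the first term is at most $\operatorname{tr}A+k\gamma^\top A^{-1}\gamma/2=\operatorname{tr}A+O(1/m)$. Subtracting (11), we find that the right side of (2) is at most
$$\mathbb EH_{\nu t_\kappa}(e)+O(1/m)+o_P(1).\tag{13}$$

For fixed $m$, the parameters $(t,\beta)$ in Lemma B.1 are bounded in probability, because $\|l\|\le J(L)$. The uniform law of large numbers for Lipschitz families therefore applies to (3). As $\gamma\cdot h$ is a linear form in $Y$, we may write $x-Y\cdot\beta=e-\nu V$, where $V$ is another linear form in $Y$.

Divide by $\nu\asymp m^{-1/2}$. With probability tending to one, the parameters of every solution satisfy
$$\mathbb EH_{t/\nu}(e/\nu-V)\le\mathbb EH_{t_\kappa}(e/\nu)+O(m^{-1/2}),\tag{14}$$
where the expectation is over a fresh row.

**Step 4: identifying the limit.** Take any deterministic sequence of parameters satisfying (14) as $m\to\infty$. Since $H_t(x)\ge\max\{t/2,|x|\}$, both $t/\nu$ and $\mathbb E|V|$ are bounded. By (10), the bound $\mathbb EYY^\top\succeq\frac12I$ and Hölder's inequality, the coefficient vector of $V$ and $\mathbb EV^4$ are bounded too.

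Split $V$ into a linear form in $h$ and a part whose coefficients sum to zero at each level. In the second part, replace $Y_i$ by $\tilde Y_i=\psi_{t_a^*}(\sigma_aq_i)$, where $q_i$ is the normal quantile at $\mathrm{rank}(X_i)/(m_a+1)$. Since $q_i-z_i\to0$ in probability, $\mathbb E(Y_i-\tilde Y_i)^2\to0$. The permutation variance formula behind (9) shows that the replacement changes $V$ by $o(1)$ in $L^2$.

The ranks are independent of $(e,h)$. So in any subsequential limit $(t_\infty,V_\infty,Z)$ of $(t/\nu,V,e/\nu)$, the standard Gaussian $Z$ is independent of $V_\infty$. Then (14) and Lemma B.2 force $t_\infty=t_\kappa$ and $V_\infty=0$.

Thus $t/\nu\to t_\kappa$ and $\mathbb EV^2\to0$, uniformly over parameters satisfying (14). In particular, the first term of (3) is within $o(\nu)$ of (13). It follows that
$$\|x-l-\mathrm{soft}_{\kappa t}(e-\nu V)\|^2=o(\nu^2).$$
Therefore $\hat\sigma_0^2=\|x-l\|^2=(\rho(\kappa)+o(1))\nu^2$, and (12) completes the proof. ∎

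## Appendix D. Limitations and future work

The results concern exact PCP minimizers in a single round, and we have not optimized the constants. They describe aggregation weights and noise, and make no claim about test accuracy. If PCP is run on a block of rows, Theorem 3.1 applies with that block's dimension and signal-to-noise ratio.

Theorem 3.3 is an iterated limit with a Gaussian signal, finitely many crowd noise levels and $c\ge1$. It remains open to describe the weights when many clients, with arbitrary variances, all have signals stronger than their noise.
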